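# How Much Memory Does Exact Feedback Optimization Need? An Internal Model Principle for Smooth Controllers and Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimization algorithm must zero a gradient that it cannot measure. Bianchin and Van Scoy proposed an internal model principle for this task: exact tracking requires a copy of the exosystem that generates the disturbances. Their conditions, however, allow the copy to be degenerate. We show that the principle can fail for quadratic costs, and we prove it for generic ones. Fix a smooth nonlinear plant with $n$ states, driven through a full-rank channel by an observable, neutrally stable exosystem with $p$ states and nowhere dense equilibria. For a generic cost, every smooth controller that tracks exactly reconstructs the whole disturbance in steady state, locally on an open dense set. If the disturbance does not enter the sensors directly, plant and controller contain a local autonomous copy of the exosystem, and the controller has at least $p-n$ states. This bound is attained. For stable linear plants with measured state and sinusoidal disturbances spread evenly over the states, we find the minimal order to within $n$. It is $\rho p/n$, where $\rho$ counts the independent directions that are actuated or carry a generic, input-sensitive scalar penalty. No robustness of the controller is assumed.

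## I. Introduction

Feedback optimization steers a plant to the minimizer of a steady-state cost, using measurements in place of the unknown disturbances [2]–[4]. When the disturbances vary, so does the minimizer. Bianchin and Van Scoy [1] treated the tracking of this minimizer as an output regulation problem. For a plant with $n$ states and an exosystem with $p$ states, they obtained exact local tracking with an observer-based controller of order $n+p$.

They also asked whether a model of the exosystem is unavoidable. They showed that the state of any exact tracker settles on a graph $z=\sigma(w)$ over the exosystem state, and interpreted $\sigma$ as a change of coordinates. But their conditions do not bound the rank of $\sigma$, and [1, Example 4] exhibits a tracker with no state at all. It is thus left open whether a tracker must model the disturbance, or only the few combinations of it that make up the optimal input.

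We show that the answer depends on the cost. With a quadratic cost, a small fraction of the exosystem's dimension can suffice. An arbitrarily small generic perturbation of that cost can remove this saving for every smooth controller.

**Related work.** Classical internal model principles assume structural stability or error feedback [5]–[7]. Lower bounds on the order of nonlinear error-feedback regulators appear in [8], [9]. Sontag [10] dispenses with robustness, but uses a relative degree from a scalar disturbance to the regulated output, so that keeping the output at zero determines the disturbance. The optimization results in [11]–[13] assume that the gradient can be evaluated. None of these hypotheses is available here: the controller may be tailored to one problem, the gradient is unmeasured, and disturbances may outnumber inputs.

In linear systems, a few functionals of the state can be estimated with fewer states than the state itself. This is Luenberger's functional observer [14]; see [15] for recent work on its minimal order. Our upper bounds adapt his constructions. Conditions for low-order nonlinear functional observers with linear error dynamics are given in [16].

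Counting Taylor coefficients is a classical route to generic impossibility, going back to Hilbert's thirteenth problem. The linearized form of that problem is studied in [17], and [18] proves a generic impossibility result in control. Counting does not suffice here, since our perturbation may be a function of one variable while the controller's functions have many. We use instead a standard fact on modules of differential operators [19]. Such operators were used, in a different way, to rule out finite-dimensional filters in [20].

**Contributions.** First, we prove that a sufficiently smooth controller must reconstruct the argument of every generic term in the cost, wherever that argument moves and is affected by the input (Theorem 2). This holds for arbitrary smooth plants and exosystems, locally and away from a nowhere dense set. Second, under the assumptions listed in the abstract, we deduce the internal model principle and the bound $n_c\ge p-n$ (Theorem 5). In that setting, the order of the design in [1] is within $2n$ of optimal. Third, for the linear class in the abstract, we determine the minimal order to within $n$, and exactly in a subclass (Theorems 6 and 7). The quadratic case gives trackers that satisfy the assumptions of [1] and contain no copy of the exosystem.

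Our lower bounds use a finite number of derivatives that depends only on the dimensions, but we do not compute it. They do not cover nonsmooth or hybrid controllers.

**Organization.** Sections II and III state the problem. Section IV proves the reconstruction theorem, and Section V the internal model principle. Section VI gives low-order designs and matching bounds. Sections VII and VIII contain extensions and conclusions. Auxiliary results are proved in Appendices A and B.

**Notation.** Smooth means $C^\infty$. We write $L_v\eta=\frac{\partial\eta}{\partial w}v$, and $\operatorname{col}$ stacks its arguments. "Almost every polynomial" refers to Lebesgue measure on the coefficients. Spaces of smooth functions carry the topology of uniform convergence of each derivative on compact sets. A set is *residual* if it contains a countable intersection of open dense sets.

## II. Problem formulation

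### A. Problem statement

As in [1], the plant and exosystem are
$$\dot x=f(x,u,w),\qquad y=c(x,w),\qquad \dot w=s(w),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$, and $w$ in an open set $W\subseteq\mathbb R^p$. A steady-state map $h$ satisfies $f(h(u,w),u,w)=0$. A cost $\phi_0(u,x)$ defines the reduced cost and the gradient error
$$\phi(u,w)=\phi_0(u,h(u,w)),\qquad g=\nabla_u\phi(u,w).\tag{2}$$
A controller of *order* $n_c$ is a system
$$\dot z=F_c(z,y),\qquad u=G_c(z,y),\qquad z\in\mathbb R^{n_c}.\tag{3}$$
The maps $F_c,G_c$ may depend in any way on the plant, the exosystem and the cost. The class used in [1] is the subclass without feedthrough, $u=G_c(z)$.

**Definition 1 (*Exact tracker* [1, Def. 2]).** A controller is an *exact tracker* if:

- (D1a) with $w\equiv0$, the closed loop has a locally exponentially stable equilibrium $(x_\circ,z_\circ)$;
- (D1b) $g(t)\to0$ for all initial conditions near $(x_\circ,z_\circ,0)$. □

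**Problem 1 (*Necessity of an internal model – informal*).** Determine what an exact tracker must know about the disturbance, and how many states it needs. □

### B. Illustrative application: one actuator shared by ten zones

Let $\dot x_i=-x_i+u+d_i$ for $i=1,\dots,10$, with $y=x$. Each load $d_i$ is a sum of ten sinusoids of unknown amplitude and phase. The hundred frequencies are known and distinct, so $p=200$. The cost is
$$\tfrac12\|x\|^2+\tfrac\mu2u^2+\sum_{\alpha=1}^{\ell}\psi_\alpha(x_\alpha),$$
where $\mu>0$ and the convex penalties $\psi_\alpha$ act on $\ell$ of the zones. The design in [1] has 210 states. Table I gives the bounds of Theorem 7.

**Table I.** Minimal order for generic convex polynomial penalties of sufficiently high degree.

| Penalized zones $\ell$ | 0 | 1 | 4 | 9 |
|---|---|---|---|---|
| States necessary | 10 | 30 | 90 | 190 |
| States sufficient | 21 | 42 | 105 | 210 |

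Without penalties, plant and controller together need at most 31 states, too few to hold the exosystem. With nine generic penalties, however small, the controller alone needs 190.

## III. Technical reformulation: from tracking to reconstruction

### A. Standing assumptions

**Assumption 1 (*Smoothness*).** The maps $f,c,s,h,\phi_0$ are smooth on open domains. □

**Assumption 2 (*Neutral stability*).** The origin is a Lyapunov stable equilibrium of the exosystem, $\frac{\partial s}{\partial w}(0)$ has imaginary spectrum, and every nearby point is a limit point of its own forward orbit. □

This is the usual hypothesis of local regulation [7]. We use it only to pass between trackers and steady states.

**Assumption 3 (*Disturbance channel*).** There are smooth maps $\bar f$ and $D$ such that $f(x,u,w)=\bar f(x,u,d)$ with $d=D(w)$, and $\partial\bar f/\partial d$ has full column rank. On a dense subset of $W$, we have $s\ne0$ and $\operatorname{col}(D,L_sD,\dots,L_s^{p-1}D)$ has rank $p$. □

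The first part covers additive disturbances. The second says that the exosystem moves and has no redundant states.

### B. Steady states

Given maps $\pi$ and $\sigma$ of $w$, set
$$\kappa(w)=\big(\sigma(w),c(\pi(w),w)\big),\qquad \gamma=G_c\circ\kappa .$$
Thus $\kappa$ lists every signal available to the controller, and $\gamma$ is its output.

**Definition 2 (*Optimal steady state*).** A pair $(\pi,\sigma)$ is an *optimal steady state* on a nonempty open set $U\subseteq W$ if, on $U$,
$$L_s\pi=f(\pi,\gamma,w),\qquad L_s\sigma=F_c(\kappa),\qquad \nabla_u\phi(\gamma,w)=0.\tag{4}$$
□

The following fact is known; see [7] and [1, Thm. 5].

**Proposition 1 (*Trackers and steady states*).** Let Assumptions 1 and 2 hold, and let $k\ge2$. A $C^{k+1}$ controller satisfying (D1a) is an exact tracker if and only if it has a $C^k$ optimal steady state near $w=0$ with $(\pi(0),\sigma(0))=(x_\circ,z_\circ)$. □

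*Proof.* The closed loop has a $C^k$ center manifold [21]. It is a graph $(\pi,\sigma)$ over $w$ and satisfies the first two equations in (4). If $g\to0$ along its orbits, then recurrence and continuity give the third. Conversely, an optimal steady state through the equilibrium is a center manifold. It is therefore locally attractive [21], and $g\to0$. ∎

### C. Technical problem statement

**Definition 3 (*Reconstruction*).** For a $C^k$ steady state, the controller *reconstructs* a map $\eta$ near $w_0$ if $\eta=\Delta\circ\kappa$ near $w_0$ for some $C^k$ map $\Delta$. □

**Problem 2 (*Necessity of an internal model – formal*).** Determine which signals are reconstructed by every solution of (4), and whether $(\pi,\sigma)$ must have rank $p$. □

## IV. Necessary conditions: generic nonlinearities must be reconstructed

Fix smooth vector-valued maps $\lambda_1(u,w),\dots,\lambda_\ell(u,w)$, and consider the reduced costs
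$$\phi^\psi(u,w)=\phi(u,w)+\sum_{\alpha=1}^\ell\psi_\alpha\big(\lambda_\alpha(u,w)\big).\tag{5}$$
Let $\mathcal P_k$ be the space of tuples $\psi=(\psi_1,\dots,\psi_\ell)$ of polynomials of degree at most $k$. In steady state, the argument of $\psi_\alpha$ is $\eta_\alpha(w)=\lambda_\alpha(\gamma(w),w)$.

**Theorem 2 (*Reconstruction theorem*).** Let Assumption 1 hold, and let $N\in\mathbb N$. There is an integer $k_0\ge p+1$, depending only on $n,m,p,N$, such that for each $k\ge k_0$, almost every $\psi\in\mathcal P_k$ has the following property.

(R) Suppose a $C^k$ controller of order at most $N$ has a $C^k$ optimal steady state on $U$ for the cost $\phi^\psi$. Then, for each $\alpha$, it reconstructs $\eta_\alpha$ near every point of $U$ at which
$$\kappa\text{ has locally constant rank},\qquad L_s\eta_\alpha\neq0,\qquad \tfrac{\partial\lambda_\alpha}{\partial u}(\gamma(w),w)\ne0.\tag{6}$$

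Moreover, a residual set of smooth tuples $\psi$ has property (R) for all $N$ and $k\ge k_0$ simultaneously. □

The first condition in (6) holds on an open dense subset of $U$, because rank is lower semicontinuous. The theorem requires neither convexity, stability, nor small disturbances.

The proof uses two lemmas, whose proofs are deferred to the appendices. The first is a consequence of Sard's theorem.

**Lemma 3 (*Generic solutions can be retuned*).** Let $E(\chi,\psi)$ be a smooth map from an open subset of a product of Euclidean spaces to a Euclidean space. For almost every $\psi$, the following holds at each zero $(\chi,\psi)$ of $E$: for every $\delta\psi$ there is a $\delta\chi$ with $dE(\delta\chi,\delta\psi)=0$. □

For the second, let $\mathcal R=\mathbb R[[w_1,\dots,w_p]]$, and let $\mathfrak m$ be the ideal of series without constant term.

**Lemma 4 (*Obstruction to retuning*).** For all $p,a,b$ there is an integer $j$ with the following property. Let $s,v$ be vector fields with coefficients in $\mathcal R$, and let $\zeta\in\mathfrak m$ satisfy $L_s\zeta(0)\ne0$ and $L_v\zeta(0)\ne0$. Let $\mathcal A,\mathcal B,\mathcal C,\mathcal E$ be matrices over $\mathcal R$ of sizes $a\times a$, $a\times b$, $1\times a$, $1\times b$. Then, for some $0\le i\le j$, the system
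$$L_s\xi\equiv\mathcal A\xi+\mathcal B\theta,\qquad L_v\theta\equiv0,\qquad \mathcal C\xi+\mathcal E\theta\equiv\zeta^i\pmod{\mathfrak m^j}\tag{7}$$
has no solution $\xi\in\mathcal R^a$, $\theta\in\mathcal R^b$. □

Any larger $j$ then has the same property.

*Proof of Theorem 2.* Choose $j$ as in Lemma 4 for $a=n+n_c$ and $b=n_c+m$, valid for all $n_c\le N$. Set $k_0=\max\{j+1,p+1\}$, and fix $k\ge k_0$.

*Step 1: the exceptional set.* Fix $n_c\le N$ and $w_0\in W\cap\mathbb Q^p$. Let $\chi$ list the coefficients of polynomial maps $\pi,\sigma,F_c,G_c$ of degree at most $k$. Restrict $\chi$ to the open set on which all terms of (4) are defined at $w_0$.

Let $E(\chi,\psi)$ list the Taylor coefficients at $w_0$, of degree less than $j$, of the residuals of (4) for the cost $\phi^\psi$. This map is smooth. By Lemma 3, almost every $\psi$ satisfies
$$E(\chi,\psi)=0\quad\Longrightarrow\quad\forall\,\delta\psi\in\mathcal P_k\ \ \exists\,\delta\chi:\ \ dE(\delta\chi,\delta\psi)=0\tag{8}$$
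for all the countably many pairs $(n_c,w_0)$. We show that (8) implies (R).

*Step 2: a direction hidden from the controller.* Take a controller and steady state as in (R). Fix $\alpha$, and write $\lambda=\lambda_\alpha$ and $\eta=\eta_\alpha$. Let $U'$ be the open set defined by (6). By the constant rank theorem, it suffices to prove that $\ker d\kappa\subseteq\ker d\eta$ throughout $U'$.

Suppose this fails at some point. Near that point, $\ker d\kappa$ is a $C^{k-1}$ subbundle. Hence some open subset of $U'$ carries a $C^{k-1}$ vector field $v$ with $L_v\kappa=0$ and $L_v\eta\neq0$. Pick a rational point $w_0$ in it, and expand all power series at $w_0$.

Replace $\pi,\sigma$ by their Taylor polynomials of degree $k$ at $w_0$, and $F_c,G_c$ by theirs at $\kappa(w_0)$. Replace $v$ by its Taylor polynomial of degree $k-1$. The $k$-jets of $\kappa,\gamma,\eta$ are unchanged. The resulting $\chi$ therefore satisfies $E(\chi,\psi)=0$, and $L_v\kappa\equiv0\pmod{\mathfrak m^j}$.

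A real vector space is not a union of three proper subspaces. So there is a vector $\beta$ such that $\beta^{\mathsf T}L_s\eta$, $\beta^{\mathsf T}L_v\eta$ and $(\partial\lambda/\partial u)^{\mathsf T}\beta$ are all nonzero at $w_0$. Put $\zeta=\beta^{\mathsf T}(\eta-\eta(w_0))$.

*Step 3: retuning.* For $0\le i\le j$, vary only $\psi_\alpha$, in the direction
$$\delta\psi_\alpha(\lambda)=\tfrac1{i+1}\big(\beta^{\mathsf T}(\lambda-\eta(w_0))\big)^{i+1}.$$
This polynomial has degree at most $k$, so (8) supplies $\delta\chi=(\delta\pi,\delta\sigma,\delta F_c,\delta G_c)$. Define
$$\xi=(\delta\pi,\delta\sigma),\qquad \theta=(\theta_F,\theta_G)=(\delta F_c\circ\kappa,\ \delta G_c\circ\kappa).$$
By the chain rule, $L_v\theta\equiv0\pmod{\mathfrak m^j}$. The variations of $\kappa$ and $\gamma$ are
$$\delta\kappa=\big(\delta\sigma,\tfrac{\partial c}{\partial x}\delta\pi\big),\qquad \delta\gamma=dG_c\,\delta\kappa+\theta_G .$$
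The identity $dE(\delta\chi,\delta\psi)=0$ states that, modulo $\mathfrak m^j$,
$$\begin{aligned}
L_s\delta\pi&\equiv\tfrac{\partial f}{\partial x}\delta\pi+\tfrac{\partial f}{\partial u}\delta\gamma,\\
L_s\delta\sigma&\equiv dF_c\,\delta\kappa+\theta_F,\\
0&\equiv\nabla^2_{uu}\phi^\psi\,\delta\gamma+\big(\tfrac{\partial\lambda}{\partial u}\big)^{\mathsf T}\beta\,\zeta^i .
\end{aligned}\tag{9}$$
Some entry of $(\partial\lambda/\partial u)^{\mathsf T}\beta$ is invertible in $\mathcal R$. Solving that row for $\zeta^i$ gives a system of the form (7), whose coefficients do not depend on $i$. We have solved it for every $i\le j$, contradicting Lemma 4. This proves (R).

The residual statement is proved in Appendix A. ∎

**Remark 1 (*Genericity in place of robustness*).** Structural stability asks one controller to serve all nearby problems. Lemma 3 gives a weaker property for free: for a generic problem, any successful controller can be retuned to first order when the cost changes. Retuning, however, can only add functions of the signals that the controller already has. Lemma 4 shows that the closed-loop dynamics cannot turn these into arbitrary functions of another moving signal. □

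## V. The internal model principle

**Theorem 5 (*Internal model principle for generic costs*).** Let Assumptions 1 and 3 hold, and let $N$ and $k\ge k_0$ be as in Theorem 2. For almost every polynomial $\psi(u,x)$ of degree at most $k$, the cost $\phi_0+\psi$ has the following properties. Consider any $C^k$ controller of order at most $N$ with a $C^k$ optimal steady state on $U$. Near each point of an open dense subset of $U$:

1. The controller reconstructs the disturbance: $D=\Delta\circ\kappa$.
2. If $c$ does not depend on $w$, then $(\pi,\sigma)$ embeds the exosystem, with its output $d$, in the autonomous system
$$\begin{aligned}\dot x&=\bar f\big(x,G_c(z,c(x)),\Delta(z,c(x))\big),\\ \dot z&=F_c(z,c(x)),\qquad d=\Delta(z,c(x)).\end{aligned}\tag{10}$$

If $c$ does not depend on $w$, Assumption 2 holds, and $N\ge p$, then every $C^{k+1}$ exact tracker satisfies
$$n_c\ge p-n.$$
A residual set of smooth $\psi$ has these properties for all $N$ and $k\ge k_0$ simultaneously. □

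*Proof.* Apply Theorem 2 with the single map $\lambda(u,w)=(u,h(u,w))$, for which $\partial\lambda/\partial u\ne0$. Then $\eta=(\gamma,x^\star)$, where $x^\star=h(\gamma,w)$, and
$$\bar f(x^\star,\gamma,D)=0.$$
Select rows of $\bar f$ whose derivative in $d$ is invertible. By the implicit function theorem, $D$ is locally a smooth function of $\eta$. In particular, $L_s\eta\ne0$ wherever $L_sD\ne0$.

If $L_sD$ vanished on an open set, so would the derivative of $\operatorname{col}(D,\dots,L_s^{p-1}D)$ along $s$, contradicting Assumption 3. Hence (6) holds on an open dense subset of $U$. There $\eta$ is reconstructed, and so is $D$. This proves 1).

For 2), let $\mathcal F$ and $\mathcal H$ be the vector field and output map of (10), and let $\tau=(\pi,\sigma)$. By (4) and 1),
$$L_s\tau=\mathcal F\circ\tau,\qquad D=\mathcal H\circ\tau .$$
Thus $L_s^iD=(L_{\mathcal F}^i\mathcal H)\circ\tau$ for $i<p$, and $L_{\mathcal F}^i\mathcal H$ is $C^1$ because $k\ge p$. So $\tau$ has rank $p$ wherever $\operatorname{col}(D,\dots,L_s^{p-1}D)$ does, which is on an open dense set. This proves 2) and gives $n+n_c\ge p$.

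Proposition 1 extends the bound to exact trackers of order at most $N$. For larger orders it is trivial. ∎

Part 1) shows that disturbance estimation, a design choice in [1], is generically unavoidable. When the optimal input determines the disturbance, this is immediate. The theorem shows that it also holds when a single input faces many disturbances.

**Remark 2 (*Disturbances in the sensors*).** Part 2) needs some restriction on $c$. If the plant is stable and $d$ is measured, a static map from $d$ to the minimizer tracks exactly. Sensor disturbances from a separate exosystem, as in the robot of [1], are handled by setting the state of that exosystem to zero. □

**Remark 3 (*Approximate tracking*).** In the setting of part 2), with $N\ge p$, fix a ball $U$ and an order $n_c<p-n$. Consider globally defined controllers and solutions on $U$ of the first two equations in (4). Suppose their $C^{k+1}$ norms share a bound, and $(\pi,\gamma,w)$ stays in a fixed compact part of the domain. Then $\sup_U\|g\|$ is bounded away from zero. Otherwise the Arzelà–Ascoli theorem would give a $C^k$ optimal steady state of order $n_c$. □

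## VI. Low-order algorithm design and minimal order

We now determine how the order grows with the number of nonquadratic terms. Consider
$$\dot x=Ax+Bu+d,\qquad y=x,\qquad d=Pw,\qquad \dot w=Sw,\tag{11}$$
with the cost
$$\phi_0(u,x)=\tfrac12\|x\|^2+\tfrac\mu2\|u\|^2+\sum_{\alpha=1}^\ell\psi_\alpha(b_\alpha^{\mathsf T}x).\tag{12}$$
Here $\mu>0$, and the $\psi_\alpha$ are smooth convex functions of one variable. For $\ell=0$, this is an instance of [1, Example 1]. Write $H=-A^{-1}B$.

**Assumption 4 (*Evenly spread sinusoids*).** The matrix $A$ is Hurwitz, $B\ne0$, and $S$ is skew-symmetric. We have $p=n\nu$ with $\nu\ge2$, and $\operatorname{col}(P,PS,\dots,PS^{\nu-1})$ is invertible. Finally, $H^{\mathsf T}b_\alpha\ne0$ for each $\alpha$. □

The example of Section II-B satisfies this assumption with $\nu=20$. Define
$$V=[\,H\ \ b_1\ \cdots\ b_\ell\,],\qquad \rho=\operatorname{rank}V .$$
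Let the rows of $L\in\mathbb R^{\rho\times n}$ be a basis of the row space of $V^{\mathsf T}A^{-1}$. With $x^\star=Hu-A^{-1}d$, the gradient is
$$g=\mu u+H^{\mathsf T}x^\star+\sum_\alpha H^{\mathsf T}b_\alpha\,\psi_\alpha'(b_\alpha^{\mathsf T}x^\star).\tag{13}$$
It depends on $d$ only through $Ld$. By strong convexity, the minimizer is a smooth function $\bar\gamma(Ld)$. It therefore suffices to estimate $Ld$, which we do with a functional observer [14]. Write $\partial=d/dt$.

**Algorithm 1: Low-order exact tracker**

1. Find the matrices $M_i$ with $PS^\nu+\sum_{i<\nu}M_iPS^i=0$. Set $M(\partial)=\partial^\nu I+\sum_{i<\nu}M_i\partial^i$.
2. Set $\tilde M(\partial)=\big((\partial+\nu+1)I-M_{\nu-1}\big)M(\partial)$.
3. Set $R(\partial)=L\big((\partial+1)^{\nu+1}I-\tilde M(\partial)\big)$.
4. Realize each row of the following filter in observer canonical form:
$$(\partial+1)^{\nu+1}\hat e=R(\partial)\big[(\partial I-A)y-Bu\big].\tag{14}$$
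5. Apply $u=\bar\gamma(\hat e)$.

**Theorem 6 (*Correctness of Algorithm 1*).** Under Assumption 4, Algorithm 1 gives a smooth exact tracker of order $\rho(\nu+1)$ without feedthrough. Moreover, $g(t)\to0$ from every initial condition. □

*Proof.* The two leading coefficients of $\tilde M$ equal those of $(\partial+1)^{\nu+1}I$, so $\deg R\le\nu-1$. Hence (14) is strictly proper. Its realization has $\rho(\nu+1)$ states and a Hurwitz state matrix.

Along any solution, the bracket in (14) equals $d$, and $M(\partial)d=0$. Therefore
$$(\partial+1)^{\nu+1}(\hat e-Ld)=-L\tilde M(\partial)d=0 .$$
It follows that $\hat e$, then $u$, then $x$ and $z$ are bounded. Also $\hat e-Ld\to0$, so $g\to0$.

For $w=0$ there is an equilibrium with $\hat e=0$, $u=\bar\gamma(0)$ and $x=Hu$. In the linearization there, the same identity shows that the variations of $\hat e$, $u$, $x$ and $z$ tend to zero in turn. This proves (D1a). ∎

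For a quadratic cost, $\rho\le m$. When $m<n$ and $\nu$ is large, plant and controller together have fewer than $p$ states. So genericity cannot be dropped from Theorem 5.

For the converse, fix an even $k\ge k_0$, with $k_0$ taken for $N=p$. The convex polynomials of degree at most $k$ form a cone with nonempty interior, since $t^2+t^k$ is an interior point. Let $n_{\min}$ be the least order of a $C^{k+1}$ exact tracker.

**Theorem 7 (*Minimal order*).** Let Assumption 4 hold.

1. For $\ell=0$, and for almost every tuple of convex polynomials $\psi_\alpha$ of degree at most $k$ when $\ell\ge1$,
$$\rho\,\frac pn-n\ \le\ n_{\min}\ \le\ \rho\,\frac pn+\rho .$$
2. Suppose that $\rho=n$, and that the solution of $\Pi_0S=A\Pi_0+P$ has rank $n$, as it does for $A=-I$. For each sufficiently large $\mu$, almost every such tuple with coefficients in $[-1,1]$ has
$$n_{\min}=p-n.$$ □

*Proof.* 1) The upper bound is Theorem 6. For the lower bound, take an exact tracker of order $n_c\le p$ and its steady state from Proposition 1. We apply Theorem 2 with $\lambda_\alpha=b_\alpha^{\mathsf T}h$. Then $\partial\lambda_\alpha/\partial u=b_\alpha^{\mathsf T}H\ne0$ and $\eta_\alpha=b_\alpha^{\mathsf T}x^\star$.

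We first check that each $\eta_\alpha$ moves. Let $X=I+\sum_\alpha\psi_\alpha''(\eta_\alpha)b_\alpha b_\alpha^{\mathsf T}$, which is positive definite. Differentiating $g=0$ and $x^\star=H\gamma-A^{-1}Pw$ along $s$ gives
$$\big(I+\mu^{-1}HH^{\mathsf T}X\big)L_sx^\star=-A^{-1}PSw .$$
The matrix on the left is invertible, since $HH^{\mathsf T}X$ has nonnegative eigenvalues. Also $PS$ is onto, since $\nu\ge2$. Hence $L_sx^\star$ is a submersion near $w=0$, and every $L_s\eta_\alpha$ is nonzero on an open dense set there.

By Theorem 2, all the $\eta_\alpha$ are reconstructed on some open set. So is $\gamma=G_c\circ\kappa$, and then so is $H^{\mathsf T}x^\star$ by (13). Since $V^{\mathsf T}A^{-1}d=V^{\mathsf T}(H\gamma-x^\star)$, the signal $d'=Ld$ is reconstructed. For $\ell=0$, this step needs no genericity.

Complete $d'$ to linear coordinates $(d',d'')$ for $d$. Since $\kappa=(\sigma,\pi)$ and $d'=\Delta(\kappa)$, equations (4) express $L_s\kappa$ as a $C^k$ function of $(\kappa,d'')$. By induction, for $i<\nu$, $L_s^id'$ is a $C^1$ function of $\kappa,d'',\dots,L_s^{i-1}d''$.

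By Assumption 4, the functions $L_s^id'$ and $L_s^id''$ with $i<\nu$ are coordinates on $\mathbb R^p$. All of them are $C^1$ functions of $\kappa$ and the $(n-\rho)\nu$ entries of the $L_s^id''$. Hence
$$n\nu\le n+n_c+(n-\rho)\nu,$$
which is the lower bound.

2) It remains to construct a tracker of order $p-n$. An eigenvector of $S$ in $\ker\Pi_0$ would lie in $\ker P$, so $(\Pi_0,S)$ is observable. The reduced-order observer theorem [14] gives $\Sigma\in\mathbb R^{(p-n)\times p}$ such that $\operatorname{col}(\Sigma,\Pi_0)$ is invertible and $\Sigma S=A_c\Sigma+B_c\Pi_0$, with $A_c$ Hurwitz.

Let $\gamma(w)=\bar\gamma(LPw)$ and
$$\pi(w)=\int_0^\infty e^{At}\big(B\gamma(e^{-St}w)+Pe^{-St}w\big)\,dt .$$
This smooth map solves $L_s\pi=A\pi+B\gamma+Pw$. By (13) and strong convexity, $\gamma(0)=O(1/\mu)$, so $X$ is bounded at $w=0$. Hence
$$\tfrac{\partial\gamma}{\partial w}(0)=(\mu I+H^{\mathsf T}XH)^{-1}H^{\mathsf T}XA^{-1}P=O(1/\mu),$$
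uniformly in the admissible $\psi$. Consequently $\frac{\partial\pi}{\partial w}(0)\to\Pi_0$ as $\mu\to\infty$.

For large $\mu$, the map $w\mapsto(\Sigma w,\pi(w))$ thus has a smooth local inverse $\Theta$. Take
$$\dot z=\Sigma S\,\Theta(z,y),\qquad u=\gamma(\Theta(z,y)).$$
The pair $(\pi,\Sigma w)$ solves (4). As $\mu\to\infty$, the closed-loop Jacobian at $(\pi(0),0)$ tends uniformly to the Hurwitz matrix
$$\begin{bmatrix}A&0\\B_c&A_c\end{bmatrix}.$$
Proposition 1 completes the proof. ∎

Thus, up to a total error of $n$, each generic penalty on a new direction costs $p/n$ states, whatever its size.

**Remark 4 (*The exceptional costs*).** In Theorem 7, the exceptional tuples lie in a proper algebraic set. Indeed, $E$ is now polynomial in $(w_0,\chi,\psi)$. The pairs $(w_0,\psi)$ violating (8) for some $n_c\le p$ form a semialgebraic set, which is null by Lemma 3 and Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial $Z(w_0,\psi)$. If $Z(\cdot,\psi)\not\equiv0$, then (8) holds for a dense set of $w_0$, which is all that the proof needs. □

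## VII. Extensions to time-varying costs and output regulation

If the generic term depends on $w$ directly, no assumption on the disturbance channel or the sensors is needed.

**Theorem 8 (*Reconstruction of the exosystem state*).** Let Assumption 1 hold, let $s\ne0$ on a dense subset of $W$, and let $N$ and $k\ge k_0$ be as in Theorem 2. Consider either of the following modifications:

1. The reduced cost is $\phi(u,w)+\psi(u,w)$.
2. The last equation in (4) is replaced by $e(\pi,\gamma,w)=\psi(w)$, for a smooth scalar function $e$.

For almost every polynomial $\psi$ of degree at most $k$, every $C^k$ controller of order at most $N$ with a $C^k$ solution of (4) on $U$ reconstructs $w$ near each point of an open dense subset of $U$. In particular, $n_c\ge p-q$. □

*Proof.* For 1), apply Theorem 2 with $\lambda=(u,w)$.

For 2), repeat its proof with the modified residual, with $\eta(w)=w$, and with $\delta\psi=\zeta^i$. Only the two conditions on $\beta^{\mathsf T}s$ and $\beta^{\mathsf T}v$ are imposed on $\beta$. The last line of (9) becomes
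$$\tfrac{\partial e}{\partial x}\delta\pi+\tfrac{\partial e}{\partial u}\delta\gamma\equiv\zeta^i,$$
and Lemma 4 applies as before.

In both cases $\kappa$ has rank $p$ somewhere, and it has $n_c+q$ components. ∎

Case 2) covers the tracking of a generic reference by measurement feedback. With no plant and $e=u$, its equations define the nonlinear functional observers of [16]. For a generic functional, no sufficiently smooth observer of that kind has fewer than the $p-q$ states of a reduced-order state observer.

## VIII. Conclusions

Exact tracking alone does not force a feedback optimization algorithm to hold a copy of the exosystem, as quadratic costs show. A generic cost does force such a copy on the closed loop, when the controller is smooth and the disturbances satisfy Assumption 3 and do not enter the sensors directly. Genericity here takes the role that robustness has in the classical theory.

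Three questions remain open: how large $k_0$ must be, whether the bounds hold for merely Lipschitz controllers, and how to decide whether a particular nonquadratic cost is exceptional.

## Appendix A: Complementary proofs

### A. Proof of Lemma 3

For each subset $I$ of the components of $E$, the set
$$Y_I=\{(\chi,\psi):E_I=0,\ dE_I\text{ is onto}\}$$
is a smooth manifold. By Sard's theorem, almost every $\psi$ is a regular value of all the finitely many projections $Y_I\ni(\chi,\psi)\mapsto\psi$.

Take such a $\psi$ and a zero $(\chi,\psi)$ of $E$. Let $I$ index a basis among the rows of $dE$ at this point. The point then lies in $Y_I$, with tangent space $\ker dE_I=\ker dE$. By regularity, this space projects onto the space of all $\delta\psi$. ∎

### B. The residual statement in Theorem 2

The map $E$ and condition (8) make sense for smooth $\psi$, with $\delta\psi$ still in $\mathcal P_k$. Steps 2 and 3 use only (8).

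Fix $N,k,n_c,w_0$. Condition (8) fails precisely when there are $\chi$ and $r$ such that $E=0$, $\operatorname{rank}\partial_\chi E\le r$, and some minor of $dE$ of size $r+1$ is nonzero. Restrict $\chi$ to the members of a compact exhaustion of its domain, and bound the modulus of the minor below by $1,\frac12,\frac13,\dots$. This writes the failure set as a countable union of closed sets.

Each of these sets has empty interior. Indeed, by Lemma 3, adding almost any element of $\mathcal P_k$ to a given smooth $\psi$ makes (8) hold. The union over all $N,k,n_c,w_0$ therefore has a residual complement. ∎

## Appendix B: Differential operators and the proof of Lemma 4

Let $K$ be a field of characteristic zero, and now let $\mathcal R=K[[w_1,\dots,w_p]]$. Let $\mathscr D$ be the ring of differential operators with coefficients in $\mathcal R$, and $\mathscr D_t$ the operators of order at most $t$. We use two standard facts [19]:

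- $[\mathscr D_t,\mathscr D_{t'}]\subseteq\mathscr D_{t+t'-1}$.
- The ring $\operatorname{gr}\mathscr D=\bigoplus_t\mathscr D_t/\mathscr D_{t-1}$ is a polynomial ring in $p$ variables over $\mathcal R$, and hence is Noetherian.

Step 1 below is the standard argument that passing to a submodule does not enlarge the characteristic variety, written out for our case.

*Step 1: an operator that annihilates every response.* Take data as in Lemma 4, but over $K$. Let $\mathcal M$ be the left $\mathscr D$-module generated by the entries of two symbolic vectors $\boldsymbol\xi,\boldsymbol\theta$, with relations
$$L_s\boldsymbol\xi=\mathcal A\boldsymbol\xi+\mathcal B\boldsymbol\theta,\qquad L_v\boldsymbol\theta=0 .$$
Let $\mathcal M_t$ be the sum of the images of the generators under $\mathscr D_t$, with $\mathcal M_{-1}=0$.

Put $Q=L_vL_s$. The entries of
$$Q\boldsymbol\xi=L_v(\mathcal A\boldsymbol\xi+\mathcal B\boldsymbol\theta),\qquad Q\boldsymbol\theta=[L_v,L_s]\boldsymbol\theta$$
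lie in $\mathcal M_1$. Since $[Q,\mathscr D_t]\subseteq\mathscr D_{t+1}$, it follows that $Q\mathcal M_t\subseteq\mathcal M_{t+1}$, although $Q$ has order two.

Let $\mathbf e=\mathcal C\boldsymbol\xi+\mathcal E\boldsymbol\theta\in\mathcal M_0$ and $\mathcal N_t=\mathcal M_t\cap\mathscr D\mathbf e$. The graded module $\bigoplus_t\mathcal N_t/\mathcal N_{t-1}$ embeds in the finitely generated $\operatorname{gr}\mathscr D$-module $\bigoplus_t\mathcal M_t/\mathcal M_{t-1}$. It therefore has finitely many homogeneous generators. Represent them by $T_r\mathbf e\in\mathcal N_{t_r}$, $r\ge1$, and choose $t_0\ge0$ with every $T_r\in\mathscr D_{t_0}$.

Modulo $\mathcal N_{t-1}$, each element of $\mathcal N_t$ lies in $\sum_r\mathscr D_{t-t_r}T_r\mathbf e$. Induction on $t$ gives
$$\mathcal N_t\subseteq\mathscr D_{t+t_0}\,\mathbf e .$$
Now take $t=t_0+1$. Since $Q^t\mathbf e\in\mathcal N_t$, there is $T\in\mathscr D_{2t-1}$ with
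$$(Q^t-T)\,\mathbf e=0 .$$

*Step 2: no exact solution.* Suppose that $\xi,\theta$ satisfy (7) with equality in $\mathcal R$, for $i=2t$. They define a $\mathscr D$-linear map $\mathcal M\to\mathcal R$ sending $\mathbf e$ to $\zeta^{2t}$. Hence $(Q^t-T)\zeta^{2t}=0$.

Since $\zeta^{2t}\in\mathfrak m^{2t}$ and $T$ has order less than $2t$, the series $T\zeta^{2t}$ vanishes at the origin. On the other hand,
$$(Q^t\zeta^{2t})(0)=(2t)!\,\big(L_s\zeta(0)\,L_v\zeta(0)\big)^t\ne0 .$$
This is a contradiction. So, over any field of characteristic zero, some exponent $i$ admits no exact solution.

*Step 3: a uniform finite order.* Suppose that Lemma 4 is false for some $p,a,b$. Then for each $j$ there are real data for which (7) is solvable modulo $\mathfrak m^j$ for all $i\le j$.

Let $K$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on the indices $j$. It is a field of characteristic zero. Taking classes coefficient by coefficient turns the sequence of data into data over $K[[w]]$. These satisfy $\zeta(0)=0$, $L_s\zeta(0)\ne0$ and $L_v\zeta(0)\ne0$.

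Fix $i$, and treat the solutions for $j\ge i$ in the same way. Each coefficient of each equation in (7) is a polynomial identity in finitely many coefficients, and it holds for all large $j$. It therefore holds in $K$. We obtain an exact solution for every $i$, contradicting Step 2. ∎
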